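# Limits to the estimation of failure probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of Drees and de Haan for failure probabilities of order at most $1/n$ requires all extreme value indices to exceed $-1/2$. We determine when this restriction can be removed. We assume that the margins and the tail copula converge at polynomial rates and that the exponent measure lives on the open orthant. Then probabilities of order $1/n$ of extreme upper sets can be estimated consistently throughout a domain of attraction if and only if every non-zero shift of the finite endpoints moves the limit measure by an infinite Hellinger distance. A single estimator works in all these cases. For two margins with distinct indices, the smaller being $\gamma<-1/2$, and under mild conditions on the spectral density, the criterion says that this density is not in the Sobolev space $H_{\rm loc}^{1/(2|\gamma|)}$. Thus $-1/2$ is the exact threshold for standard smooth models, while every lower threshold occurs for some continuous spectral density. In a bivariate product model with an unknown spectral density of exact smoothness $s<1$, we also find the critical exponent $\tau$ up to which probabilities of order $n^{-\tau}$ can be estimated.

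*Keywords:* endpoint estimation; exponent measure; failure set; Hellinger distance; lower bound; Poisson process; Sobolev space

## 1. Introduction

### 1.1. Motivation

A sea wall is overtopped if wave height and water level are jointly too large. In shallow water waves break, so their height has a finite but unknown upper bound. If overtopping has rarely or never occurred in the $n$ storms on record, its probability $p_n$ must be extrapolated, and the result is very sensitive to the value assumed for that bound.

Drees and de Haan [8], extending de Haan and Sinha [6], treat such problems by fitting each marginal tail and then using the homogeneity of the exponent measure. If a margin has extreme value index $-\beta<0$ and $k$ order statistics are used, their condition (S1) requires
$$\big(k/(np_n)\big)^{\beta}=o(k^{1/2}).\tag{1.1}$$
For $p_n\asymp n^{-\tau}$ with $\tau\ge1$, this forces $\tau\beta<1/2$, however $k\le n$ is chosen. In particular, indices $\le-1/2$ are excluded.

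We ask whether these limits belong to the problem or to the method. Although (1.1) involves only a margin, the answer depends on the dependence structure.

### 1.2. The limit measure

Let $\mathbf X=(X_1,\dots,X_d)$ have distribution $F$ with continuous margins $F_i$, and let $\mathbf X_j=(X_{j,i})_{i\le d}$, $1\le j\le n$, be independent copies. Put $U_i(t)=F_i^{\leftarrow}(1-1/t)$ and $\xi_i=1-F_i(X_i)$. Operations on vectors are componentwise, and $\|x\|$ is the maximum norm.

Denote the extreme value indices by $\gamma_i$ and the exponent measure by $\nu$, so that $\nu(tB)=\nu(B)/t$ and $\nu\{x_i>1\}=1$. As in [8], mass on the boundary is excluded: *throughout, $\nu$ is concentrated on $(0,\infty)^d$.*

Let $I=\{i:\gamma_i<0\}$. For $i\in I$, put $\beta_i=-\gamma_i$ and let $x_i^*$ be the right endpoint of $F_i$. For $i\notin I$, put $\beta_i=1$. Let $\Lambda$ be the image of $\nu$ under $x\mapsto(x_i^{-\beta_i})_{i\le d}$, regarded as a measure on $\mathbb R^d$. Its coordinates in $I$ are rescaled distances from the endpoints. With $t^\beta z=(t^{\beta_i}z_i)_{i\le d}$,
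$$\Lambda(t^\beta B)=t\Lambda(B),\qquad \Lambda\{z_i\le u\}=u_+^{1/\beta_i}.\tag{1.2}$$

If the endpoints are misspecified by amounts of order $n^{-\beta_i}$, the rescaled extremes resemble a Poisson process with intensity $\Lambda_v=\Lambda(\cdot-v)$. Here $v$ belongs to $\mathbb R^I=\{v:v_i=0\text{ for }i\notin I\}$. A non-zero $v$ changes probabilities of order $1/n$ by constant factors. We therefore need to know when one realization of this process determines $v$ exactly.

### 1.3. Construction of the estimators

Apart from the endpoints, crude fits suffice. Let $t=n^{1/4}$ and $k=n/t$, and let $Q_i(x)$ be the empirical $(1-1/x)$-quantile of the $i$th margin. Following Pickands [17], put
$$\hat\gamma_i=\log_2\frac{Q_i(4t)-Q_i(2t)}{Q_i(2t)-Q_i(t)},\qquad \hat\sigma_i=\frac{Q_i(2t)-Q_i(t)}{\int_t^{2t}y^{\hat\gamma_i-1}dy}.$$
Let $\hat I=\{i:\hat\gamma_i<-1/\log n\}$. Put $\hat\beta_i=-\hat\gamma_i$ for $i\in\hat I$ and $\hat\beta_i=1$ otherwise. Given endpoint estimators $\hat x_i^*$, define
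$$\hat U_i(x)=\begin{cases}\hat x_i^*-\hat\sigma_ix^{-\hat\beta_i}/\hat\beta_i,& i\in\hat I,\\ Q_i(t)+\hat\sigma_i\int_t^xy^{\hat\gamma_i-1}dy,& i\notin\hat I.\end{cases}$$
Let $r_j$ be the vector of ranks of $\mathbf X_j$, counted from the top, and put $\tilde\nu=k^{-1}\sum_j\delta_{k/r_j}$. We use its homogeneous version
$$\hat\nu(B)=\int_{\|x\|\ge1}\int_0^\infty1_B(wx/\|x\|)\,w^{-2}dw\,\tilde\nu(dx)$$
and estimate the probability of a set $D$ by
$$\hat p_n(D)=\hat\nu\{x:\hat U(x)\in D\}.\tag{1.3}$$
This is the usual extrapolation by homogeneity. What is new is that each $\hat x_i^*$ will be computed from all coordinates jointly.

### 1.4. Related approaches

The special role of $-1/2$ in univariate endpoint estimation is classical; see Woodroofe [21], Hall [10] and Smith [19]. Novak [16] proves lower bounds for heavy univariate tails, and Zhang et al. [22] for extremal dependence. Ahmed and Einmahl [1] use a dependent variable with additional observations to reduce the asymptotic variance of a marginal estimator. De Valk [7] reaches very small probabilities by a large deviation approach, with consistency on the logarithmic scale. These works do not decide whether the range (1.1) can be enlarged for relative errors.

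Our criterion is related to Kakutani's dichotomy [13] and to Shepp's theorem [18] on translates of an i.i.d. sequence. Those results separate two fixed hypotheses, whereas we must recover a shift from a continuum. We combine Le Cam's tests between convex hypotheses [14] with an argument based on (1.2).

That irregular densities make location parameters easier to estimate is well known; see Ibragimov and Has'minskii [11]. Adaptation to unknown densities is studied by Stone [20], Compton and Valiant [3], and Compton and Schramm [2]. Dalalyan et al. [4] quantify the second order cost of learning the shape of a smooth shifted signal. In our Theorem 2.3 the need to learn the shape enters the exponent. Its lower bound uses Ingster's random signs [12].

### 1.5. Outline

Section 2 states the conditions and results, and Section 3 gives examples. The proofs are in Section 4.

## 2. Main results

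### 2.1. Conditions

Let $R(u)=\nu\{x\ge1/u\}$ be the tail copula. We write $\mathcal F(\gamma,\nu)$ for the class of distributions with continuous margins that satisfy the following conditions as $t\to\infty$, for some $\rho>0$.

**(M)** $U_i(t)=\mu_i+\sigma_i(t^{\gamma_i}-1)/\gamma_i+O(t^{\gamma_i-\rho})$ for some $\mu_i\in\mathbb R$ and $\sigma_i>0$. The fraction means $\log t$ if $\gamma_i=0$.

**(D)** $\sup_{u\in[0,1]^d}|tP\{\xi\le u/t\}-R(u)|=O(t^{-\rho})$.

Condition (M) follows from the second order condition (M2) of [8]; see [5], Appendix B.3. Condition (D) corresponds to (D1) there. It concerns only rectangles, but asks for a polynomial rate. No densities are required.

The failure sets satisfy the following condition.

**(Q)** Each $D_n$ is a Borel upper set, that is, $x\in D_n$ and $y\ge x$ imply $y\in D_n$. With $p_n=P\{\mathbf X\in D_n\}$, there is a constant $C$ such that $\min_i(1-F_i(x_i))\le Cp_n$ for all $x\in D_n$.

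This covers the sets of condition (Q1) in [8], extended upwards beyond the endpoints.

Estimators may be randomized. They are assumed jointly measurable in the sample and the location of the failure set. We call an estimator *consistent of order $n^{-\tau}$ at $F$* if $\hat p_n(D_n)/p_n\to1$ in probability for every sequence satisfying (Q) with $p_n\asymp n^{-\tau}$.

### 2.2. Failure probabilities of order $1/n$

For $\sigma$-finite measures, let $H^2(\lambda,\lambda')=\int(\sqrt{d\lambda}-\sqrt{d\lambda'})^2\in[0,\infty]$. Define
$$G=G(\gamma,\nu)=\{v\in\mathbb R^I:H(\Lambda,\Lambda_v)<\infty\}.$$

**Theorem 2.1.** *For each $d$ there is one estimator $\hat p_n$ of the form (1.3) such that, for all $\gamma\in\mathbb R^d$ and all exponent measures $\nu$ on $(0,\infty)^d$, the following are equivalent.*

1. *$G(\gamma,\nu)=\{0\}$.*
2. *$\hat p_n$ is consistent of order $1/n$ at every $F\in\mathcal F(\gamma,\nu)$.*
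3. *Some estimator, which may depend on $\gamma$ and $\nu$, is consistent of order $1/n$ at every max-stable $F\in\mathcal F(\gamma,\nu)$.*

### 2.3. Evaluation of the criterion

For $d=2$, define the spectral measure $\Phi$ by writing $\nu=r^{-2}dr\,\Phi(d\theta)$ in polar coordinates. For $0<\alpha<1$, recall that $f\in L^2(\mathbb R)$ belongs to $H^\alpha$ if and only if
$$\int_0^\infty\|f(\cdot+h)-f\|_2^2\,h^{-1-2\alpha}dh<\infty.$$
The next condition prevents the behavior near the axes from affecting the answer.

**(B)** $\Phi$ has a density $\varphi$ that is bounded away from $0$ and $\infty$ on compact subsets of $(0,\pi/2)$. Near both ends, $\varphi$ is $C^1$ and $\min(\theta,\pi/2-\theta)\,|\varphi'(\theta)|\le C\varphi(\theta)$.

**Theorem 2.2.**

(a) *If $\min_i\gamma_i\ge-1/2$, then $G=\{0\}$.*

(b) *Let $d=2$, $\gamma_1\le\gamma_2$ and $\gamma_1<-1/2$. Assume (B) and put $\alpha=1/(2|\gamma_1|)$. If $\gamma_1<\gamma_2$, then*
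$$G=\{0\}\iff\varphi\notin H^\alpha_{\rm loc}(0,\pi/2).$$
*If $\gamma_1=\gamma_2$, then $G\ne\{0\}$ when $\varphi\in H^\alpha_{\rm loc}(0,\pi/2)$, and $G=\{0\}$ when there are two distinct interior points near which $\varphi$ is not in $H^\alpha$.*

(c) *If $d=2$, $\gamma_1\ne\gamma_2$ and $\Phi$ is not absolutely continuous, then $G=\{0\}$.*

### 2.4. Smaller failure probabilities

To quantify the gain, we use a bivariate model in which the whole sample carries information on the tail. Fix $\beta>0$ and $0<s<1$, and put $M=5+2/\beta$. Let $\mathcal P(s,\beta)$ consist of the laws of
$$(X,Y)=(\mu-\xi^\beta W,\ \sigma\xi^{-\gamma_2}),\qquad\mu\in\mathbb R,\quad\sigma,\gamma_2>0.\tag{2.1}$$
Here $\xi$ is uniform on $(0,1)$, and $W>0$ is independent of $\xi$ with an unknown density $g$ of the following kind.

**(W)** The density $g$ is continuous and positive on $(0,\infty)$, and $\|g(\cdot+h)-g\|_2=h^{s+o(1)}$ as $h\downarrow0$. Outside a compact subinterval of $(0,\infty)$, it is $C^1$ with $w|g'(w)|\le Cg(w)\le C'\min(w,1/w)^M$.

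With $A=EW^{-1/\beta}$, one has
$$P\{\mu-X\le z\}=E\min\{1,(z/W)^{1/\beta}\}=z^{1/\beta}(A+O(z)).$$
Hence (M) and (D) hold with $\gamma_1=-\beta$, $\rho=\beta$ and $R(u)=E\min(u_1W^{-1/\beta}/A,\,u_2)$. The angle $\arctan(AW^{1/\beta})$ has density $\varphi(\theta)\sin\theta$. So $\varphi$ has the same local smoothness as $g$, and it satisfies both (B) and condition (D2) of [8].

**Theorem 2.3.** *Let $\tau\ge1$ and*
$$\kappa=\max\Big\{\beta,\ \frac{1+\beta}{1+2s},\ \frac3{2+4s},\ \frac2{1+4s}\Big\}.$$

(a) *If $\tau\beta<\kappa$, then an estimator of the form (1.3), depending only on $s,\beta,\tau$, is consistent of order $n^{-\tau}$ at every $F\in\mathcal P(s,\beta)$.*

(b) *If $\tau\beta>\kappa$, then no estimator has this property.*

Thus $\kappa$ replaces the number $1/2$ in the restriction $\tau\beta<1/2$ implied by (1.1). One always has $\kappa>1/2$, so there is a polynomial gain also for the negative indices covered by [8]. Moreover, $\kappa>\beta$ exactly when $\beta<1/(2s)$, in agreement with Theorem 2.2.

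The estimator uses $s$ and $\beta$ only to fix finitely many tuning exponents. Theorem 2.3 leaves the case $\tau\beta=\kappa$ open and is specific to model (2.1). All our results concern consistency; we do not derive limit distributions.

## 3. Examples

Let $d=2$ and $\gamma_*=\min(\gamma_1,\gamma_2)$. We call estimation *possible* if the statements of Theorem 2.1 hold.

**Smooth models.** The Gumbel and Schlather type models simulated in [8] satisfy (B) with smooth $\varphi$. Estimation is possible exactly when $\gamma_*\ge-1/2$. For these dependence structures, only the boundary point can be added to the range of [8].

**Jumps.** Suppose $\varphi$ satisfies (B) and is piecewise $C^1$ with at least two jumps. Near a jump it belongs to $H^\alpha$ exactly when $\alpha<1/2$. Estimation is possible exactly when $\gamma_*\ge-1$.

**Arbitrary thresholds.** Let $\chi$ be a smooth bump with compact support in $(0,\pi/2)$, symmetric about $\pi/4$ and equal to 1 near that point. For summable $(a_j)$ and small $\varepsilon>0$, put
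$$\varphi(\theta)=c\Big(1+\varepsilon\chi(\theta)\sum_{j\ge2}a_j\cos(2^j\theta)\Big).$$
By symmetry, one constant $c$ normalizes both margins. This density is positive and continuous, and it satisfies (B) and (D2) of [8].

The tails of the series have arbitrarily short periods. Hence the series is in $H^\alpha$ on an interval if and only if $\sum_ja_j^24^{j\alpha}<\infty$. For $a_j=2^{-js}$ with $0<s<1$, estimation is therefore possible exactly when
$$\gamma_*\ge-1/(2s).$$
For $a_j=j^{-2}$, it is possible for all pairs of indices.

**Range of extrapolation.** Take $s=1/2$ in (2.1). For $\gamma_1=-1/4$, condition (1.1) stops at $p_n=n^{-2}$, whereas the critical order is $n^{-3}$. For $\gamma_1=-3/4$, condition (1.1) fails for every $p_n=O(1/n)$, whereas the critical order is $n^{-7/6}$.

## 4. Proofs

Lemmas 4.1–4.3 reduce the problem to endpoint estimation. Lemmas 4.4–4.6 show that the Poisson limit determines the shift when $G=\{0\}$. Lemmas 4.7 and 4.8 provide the estimates for Theorem 2.3.

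We write $\lambda f=\int f\,d\lambda$. We use the fact that Poisson laws with intensities $\lambda,\lambda'$ have Hellinger affinity $\exp(-H^2(\lambda,\lambda')/2)$; see Liese [15].

### 4.1. Reduction to the endpoints

Put $\hat R(u)=\tilde\nu\{x\ge1/u\}$.

**Lemma 4.1.** *Under (M) and (D), there is $c=c(\rho)>0$ such that the following quantities are $O_P(n^{-c})$:*

(a) *$\hat\gamma_i-\gamma_i$ and $\hat\sigma_i/\sigma_i-1$;*

(b) *$\hat U_i^\leftarrow(U_i(x))/x-1$ for $i\notin I$, uniformly on $n^{1/2}\le x\le n^L$, for each $L$;*

(c) *$\hat R(u)-R(u)$ and $nP\{\xi\le u/n\}-R(u)$, uniformly on $[0,\log n]^d$.*

*Proof.* The empirical distribution function of $\xi$ and the empirical copula have uniform error $O_P(n^{-1/2})$. Hence $Q_i(xt)=U_i(xt(1+O_P(n^{-1/4})))$ for $x=1,2,4$, and (M) gives (a).

For $\gamma_i\ge0$ and $x$ in the range of (b), it follows after decreasing $c$ that $\hat U_i(x)-U_i(x)=O_P(n^{-c}x^{\gamma_i})$. Also $x\hat U_i'(x)=\sigma_ix^{\gamma_i}(1+o_P(1))$. Inversion gives (b).

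Finally, $\hat R(u)=tP\{\xi\le u/t\}+O_P(n^{-1/4})$. Apply (D) at $t/\log n$ and at $n/\log n$, and use the homogeneity of $R$, to get (c). ∎

In particular $P\{\hat I=I\}\to1$. From now on we work on this event.

**Lemma 4.2.** *Let $\tau\ge1$. If $\hat x_i^*-x_i^*=o_P(n^{-\tau\beta_i})$ for all $i\in I$, then (1.3) is consistent of order $n^{-\tau}$.*

*Proof.* Consider the upper sets
$$S_n=\{x\in(p_n,\infty)^d:U(x/p_n)\in D_n\},\qquad\hat S_n=\{x>0:\hat U(x/p_n)\in D_n\},$$
and put $\nu_n=p_n^{-1}P\{p_n/\xi\in\cdot\}$. Then $\nu_n(S_n)=1$ and $\hat\nu(\hat S_n)=\hat p_n/p_n$.

The measures $\nu_n$ and $\tilde\nu$ converge to $\nu$ on upper orthants and have asymptotically the same margins as $\nu$. Since $\nu$ lives on $(0,\infty)^d$, they converge weakly on each set $\{\|x\|\ge a\}$, the latter in probability. By continuous mapping, so does $\hat\nu$.

Fix $\varepsilon>0$ and a large $L$. By Lemma 4.1 and the hypothesis, with probability tending to one,
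$$U_i\big(x/((1+\varepsilon)p_n)\big)\le\hat U_i(x/p_n)\le U_i\big((1+\varepsilon)x/p_n\big),\qquad1/L\le x\le L.$$
By (Q) and monotonicity, both $S_n$ and $\hat S_n$ then lie in $\{\|x\|\ge1/(3C)\}$. The part of this region outside $[1/L,L]^d$ has arbitrarily small limiting mass when $L$ is large.

Divide $[1/L,L]^d$ by a geometric grid with ratio at most $1+\varepsilon$. Cells meeting $\hat S_n$ lie in $(1+\varepsilon)^{-2}S_n$, and cells meeting $(1+\varepsilon)^2S_n$ lie in $\hat S_n$. Convergence on the finitely many cells and homogeneity give $\hat\nu(\hat S_n)-\nu(S_n)\to0$ in probability. The same argument gives $\nu_n(S_n)-\nu(S_n)\to0$. ∎

**Lemma 4.3.** *Let $(F_\theta)$ be a measurable family satisfying (M) with common indices and with $x_i^*=0$ for $i\in I$. Write $F_{\theta,\mu}$ for the translate of $F_\theta$ by $\mu\in\mathbb R^I$. Let $v\in\mathbb R^I\setminus\{0\}$ and $v_n=(n^{-\tau\beta_i}v_i)_{i\le d}$. Suppose that, for some prior on $\theta$, the total variation distance between the mixtures of $F_{\theta,0}^{\otimes n}$ and of $F_{\theta,-v_n}^{\otimes n}$ has upper limit less than 1. Then no estimator is consistent of order $n^{-\tau}$ at all $F_{\theta,\mu}$.*

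*Proof.* Choose $i$ with $v_i\ne0$ and put $a=2|v_i|$. Consider the half-spaces $\{x_i\ge\mu_i-bn^{-\tau\beta_i}\}$ for $b=2a$ and $b=a$. The ratio of their probabilities tends to $2^{1/\beta_i}$ under $F_{\theta,\mu}$. Under $F_{\theta,\mu-v_n}$ it tends to the different number $((2a-v_i)/(a-v_i))^{1/\beta_i}$.

Let $T_{n,\mu}=1$ if the estimated ratio is closer to the second number, and $T_{n,\mu}=0$ otherwise. Half-spaces satisfy (Q). Consistency would thus imply, for each fixed $(\theta,\mu)$,
$$P_{\theta,\mu}\{T_{n,\mu}=1\}\to0,\qquad P_{\theta,\mu}\{T_{n,\mu+v_n}=0\}\to0.$$
Integrate over $\theta$ and $\mu\in[0,1]^I$, and translate $\mu$ in the second integral. By dominated convergence, the average of
$$P_{\theta,\mu}\{T_{n,\mu}=1\}+P_{\theta,\mu-v_n}\{T_{n,\mu}=0\}$$
tends to zero. This contradicts the bound on the total variation distance. ∎

### 4.2. Recovering the shift of the Poisson process

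For Radon measures, pointwise maximization and approximation give
$$H^2(\lambda,\lambda')=\sup_{\psi\in C_c}\{\lambda(1-e^\psi)+\lambda'(1-e^{-\psi})\}.\tag{4.1}$$
Thus $H^2$ is jointly convex and vaguely lower semicontinuous.

For probability measures $\pi,\pi'$ on $\mathbb R^I$, put $\Delta(\pi,\pi')=H(\Lambda*\pi,\Lambda*\pi')$. This satisfies the triangle inequality. By convexity, it does not increase when both arguments are convolved with the same probability measure. If $\pi_t$ denotes the image of $\pi$ under $v\mapsto t^\beta v$, then (1.2) yields
$$\Delta(\pi_t,\pi'_t)=t^{1/2}\Delta(\pi,\pi').\tag{4.2}$$
We call a set *invariant* if all these dilations preserve it.

**Lemma 4.4.** *An invariant additive subgroup of $\mathbb R^I$ is a linear subspace. If coordinates with equal $\beta_i$ are grouped into blocks, it contains each block component of each of its elements.*

*Proof.* For $t=2^{1/b}$, the map $v\mapsto t^\beta v-2v$ preserves the group. It annihilates the block with exponent $b$ and multiplies the other blocks by non-zero constants. Composing such maps isolates a non-zero multiple of any block component. Dilations and sign changes give all its multiples. ∎

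The lemma applies to $G$. For an invariant subspace $V$, it also applies to
$$V'=\Big\{\int v\,(\pi'-\pi)(dv):\ \pi,\pi'\text{ compactly supported in }V,\ \Delta(\pi,\pi')<\infty\Big\},$$
which is closed under addition by convolution.

**Lemma 4.5.** *If $V'=V$, then $V\subset G$.*

*Proof.* We first show that a smoothed version of $\Lambda$ has finite Fisher information for shifts in $V$. Then we remove the smoothing by (4.2).

Identify $V$ with $\mathbb R^r$. For each basis vector $e_l$, choose a pair $\pi^l,\pi'^l$ as in the definition of $V'$ with mean difference $e_l$. Let $m_l$ be the Fourier transform of $\pi'^l-\pi^l$. Then $m(\omega)=A(\omega)\omega$, where $A(\omega)=\int_0^1Dm(u\omega)\,du$ is smooth and $A(0)$ is invertible.

Multiplying $A^{-1}$ by a smooth cutoff, we obtain Schwartz functions $f_{jl}$ such that
$$\partial_jq=\sum_l(\pi'^l-\pi^l)*f_{jl}*q\tag{4.3}$$
for every integrable $q$ whose Fourier transform is supported in a sufficiently small ball about zero.

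Let $q$ be the probability density proportional to the convolution of $(1+|x|)^{-L}$ with a non-negative, non-zero Schwartz function having spectrum in this ball. Take $L>r+2+\max_i1/\beta_i$. Then $q\asymp(1+|x|)^{-L}$, and hence
$$|f_{jl}*q|\le Cq,\qquad(\pi^l+\pi'^l)*q\le Cq.$$
By (1.2), $\Gamma_v=\Lambda_v*q$ is a Radon measure.

Let $\psi$ be bounded with bounded support. Use (4.3), the inequality $|(\lambda-\lambda')\psi|\le H(\lambda,\lambda')\{2(\lambda+\lambda')\psi^2\}^{1/2}$, and Jensen's inequality. This gives, uniformly in $v\in V$,
$$|\partial_{v_j}\Gamma_v\psi|\le C\sum_l\int q(x)\big\{(\Lambda_{v+x}*(\pi^l+\pi'^l))\psi^2\big\}^{1/2}dx\le C(\Gamma_v\psi^2)^{1/2}.$$
The measures $\Gamma_v$ are mutually equivalent. For finitely many disjoint bounded sets $B$ of positive mass, choose $\psi=\sum_B1_B\,\partial_{v_j}\Gamma_v(B)/\Gamma_v(B)$. We get
$$\sum_B(\partial_{v_j}\Gamma_v(B))^2/\Gamma_v(B)\le C.$$
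So $v\mapsto(\Gamma_v(B)^{1/2})_B$ is Lipschitz in the Euclidean norm, with a constant independent of the sets. Taking the supremum over all such families gives $H(\Gamma_0,\Gamma_v)\le C|v|$.

By convexity, $\Delta(q,q*\pi)<\infty$ whenever $\pi$ lives on $V$ and has a finite second moment. With (4.2), this gives
$$\Delta(q,q_{1/2})\le\Delta(q,q*q_{1/2})+2^{-1/2}\Delta(q_2*q,q)<\infty.$$
Hence $\Delta(q_t,q_{t/2})=Ct^{1/2}$, which is summable over $t=2^{-j}$. As $t\to0$, $\Lambda*q_t\to\Lambda$ vaguely, by dominated convergence. Lower semicontinuity now gives $\Delta(q,\delta_0)<\infty$. Finally,
$$H(\Lambda,\Lambda_v)\le2\Delta(q,\delta_0)+C|v|<\infty,\qquad v\in V.\qquad∎$$

Let $P_v$ be the law of a Poisson process $N$ with intensity $\Lambda_v$.

**Lemma 4.6.** *If $G=\{0\}$, there is a measurable map $T$ with $P_v\{T(N)=v\}=1$ for all $v\in\mathbb R^I$.*

*Proof.* Let $V$ be an invariant subspace, and let $e\in V$ be orthogonal to $V'$. We first recover $\langle e,v\rangle$ for $v\in V$. For rationals $a<b$ and $L\in\mathbb N$, put
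$$C_0=\{v\in V:|v|\le L,\ \langle e,v\rangle\le a\},\qquad C_1=\{v\in V:|v|\le L,\ \langle e,v\rangle\ge b\}.$$
We construct an event $B_{a,b,L}$ of probability zero for all $v\in C_0$ and probability one for all $v\in C_1$. We may assume that both sets are non-empty.

By the definition of $V'$, we have $\Delta(\pi,\pi')=\infty$ for all $\pi$ on $C_0$ and $\pi'$ on $C_1$. The expression in (4.1), evaluated at $(\Lambda*\pi,\Lambda*\pi')$, is concave in $\psi$. It is affine and continuous on the compact convex set of these pairs. By the minimax theorem [9], the supremum over $\psi$ and the minimum over the pairs may be interchanged. So for each $j$ there is $\psi\in C_c$ with $A_0+A_1\ge2j$, where
$$A_0=\min_{v\in C_0}\Lambda_v(1-e^\psi),\qquad A_1=\min_{v\in C_1}\Lambda_v(1-e^{-\psi}).$$
Since $E_ve^{\pm N\psi}=\exp\{-\Lambda_v(1-e^{\pm\psi})\}$, Markov's inequality bounds both errors of the test $\{N\psi>(A_1-A_0)/2\}$ by $e^{-j}$. By the Borel–Cantelli lemma, the upper limit of these events can serve as $B_{a,b,L}$.

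For $|v|\le L$, the supremum of all $a$ such that $N\in B_{a,b,L}$ for some $b$ equals $\langle e,v\rangle$ almost surely. Letting $L\to\infty$ recovers this number for all $v\in V$.

We can thus recover the component of $v$ orthogonal to $V'$. Translating $N$ back by it leaves a shift in $V'$. By Lemma 4.5, $\dim V'<\dim V$ unless $V=\{0\}$. Induction on the dimension completes the proof. ∎

### 4.3. Proof of Theorem 2.1

*(1) implies (2).* By Lemma 4.2, it suffices to construct endpoint estimators with errors $o_P(n^{-\beta_i})$. For this purpose we may assume that there are $2n$ observations.

From the first half, compute $\hat\beta$, $\hat\sigma$, $\hat R$, the functions $\hat U_i$ for $i\notin I$, and the marginal maxima $X_i^{\max}$. Define the measure $\hat\Lambda$ by $\hat\Lambda(-\infty,z]=\hat R(z_+^{1/\hat\beta})$. Put $\hat a_i=\hat\sigma_in^{-\hat\beta_i}/\hat\beta_i$, and let $\zeta$ be independent and uniform on $[0,1]^I$. Transform the second half by
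$$Z_{j,i}=\frac{X_i^{\max}-X_{j,i}}{\hat a_i}+\zeta_i\quad(i\in I),\qquad Z_{j,i}=\frac n{\hat U_i^\leftarrow(X_{j,i})}\quad(i\notin I).$$
The unknown shift is the vector $V_n\in\mathbb R^I$ with $V_{n,i}=(X_i^{\max}-x_i^*)/\hat a_i+\zeta_i=O_P(1)$.

Let $m=\lceil\log\log n\rceil$, and count the points $Z_j$ in the dyadic cubes $B\subset(-m,m]^d$ of side $2^{-m}$. In the *fitted model*, these counts are independent Poisson variables with means $\hat\Lambda(B-v)$. Let $\hat T$ be a Bayes rule for $v$ in this model, up to an excess risk of $1/n$, for the standard normal prior $\pi$ on $\mathbb R^I$ and the loss $\min(1,|\hat T-v|)$. Apply it to the observed counts and set
$$\hat x_i^*=X_i^{\max}+\hat a_i(\zeta_i-\hat T_i).$$
Then $\hat x_i^*-x_i^*=\hat a_i(V_{n,i}-\hat T_i)$, so we must show that $\hat T-V_n\to0$ in probability.

Consider the *limit model*, which has means $\Lambda(B-v)$. Its Bayes risk tends to zero. Indeed, the $\sigma$-fields of the counts increase to that of $N$, so Lemma 4.6 and martingale convergence apply.

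The variable $Z_{j,i}-V_{n,i}$ is a non-negative, non-decreasing function of $\xi_{j,i}$. By (M) and Lemma 4.1, it equals $(n\xi_{j,i})^{\beta_i}(1+O_P(n^{-c}))$ uniformly for $1/n\le n\xi_{j,i}\le\log n$, with a possibly smaller $c$. Since $R$ is Lipschitz, Lemma 4.1(c) and inclusion–exclusion give
$$nP\{Z_j\in B\mid\text{first half},\zeta\}=\Lambda(B-V_n)+O_P(n^{-c}),$$
$$\hat\Lambda(B-v)=\Lambda(B-v)+O_P(n^{-c}),$$
uniformly over the cubes and over $\|v\|\le m$.

Eventually there are at most $(\log n)^{2d}$ cubes. Their total conditional probability is $O_P(n^{-1}\log n)$, so the Poisson approximation to the multinomial counts has total variation error $O_P(n^{-1}\log^2n)$. We draw two conclusions:

- The fitted and limit models differ by $o_P(1)$ in total variation, uniformly for $\|v\|\le m$.
- The conditional law of the observed counts differs by $o_P(1)$ from the fitted law at $V_n$.

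By the first, the risk function $\hat r(v)$ of $\hat T$ in the fitted model satisfies $\int\hat r\,d\pi=o_P(1)$. Given the first half, $V_n$ is uniform on a unit cube at distance $O_P(1)$ from zero, so its density with respect to $\pi$ is bounded by $O_P(1)$. By the second conclusion, the conditional expected loss is at most $O_P(1)\int\hat r\,d\pi+o_P(1)=o_P(1)$.

*(2) implies (3)* trivially.

*(3) implies (1).* Let $Z$ be the componentwise minimum of a Poisson process with intensity $\Lambda$. Put $X_i=-Z_i$ for $i\in I$ and $X_i=(Z_i^{-\gamma_i}-1)/\gamma_i$ otherwise. This vector is max-stable. Its law and all its translates belong to $\mathcal F(\gamma,\nu)$, with $\rho=1$.

Suppose $0\ne v\in G$, and put $v_n=(n^{-\beta_i}v_i)_{i\le d}$. Translating the process by $v_n$ turns $\mathbf X$ into $\mathbf X-v_n$. The affinity does not decrease under measurable maps. By (4.2), the two laws of the sample therefore have affinity at least
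$$\exp\{-nH^2(\Lambda,\Lambda_{v_n})/2\}=\exp\{-H^2(\Lambda,\Lambda_v)/2\}>0.$$
Lemma 4.3 shows that (3) fails. ∎

### 4.4. Proof of Theorem 2.2

(a) The $i$th margin of $\Lambda$ has a density $f$ proportional to $z^{1/\beta_i-1}$. If $\beta_i\le1/2$ and $v_i\ne0$, then $(\sqrt{f(z)}-\sqrt{f(z-v_i)})^2\asymp z^{1/\beta_i-3}$ is not integrable at infinity. Projection does not increase $H$, so $v\notin G$.

(b) By homogeneity, $\Lambda$ is the image of $du\otimes P_W$ under $(u,w)\mapsto(u^{\beta_1}w,u^{\beta_2})$, $u>0$. Here $W=\tan^{\beta_1}\Theta$, and $\Theta$ has law $\sin\theta\,\Phi(d\theta)$. Note that $EW^{-2\alpha}=\int\cos\theta\,\Phi(d\theta)=1$.

Let $f$ be the square root of the density of $W$, extended by zero to $\mathbb R$. Substituting $h=u^{-\beta_1}$ gives
$$H^2(\Lambda,\Lambda_{e_1})=\int_0^\infty\|f(\cdot-u^{-\beta_1})-f\|_2^2\,du=2\alpha\int_0^\infty\frac{\|f(\cdot+h)-f\|_2^2}{h^{1+2\alpha}}\,dh.\tag{4.4}$$
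So $e_1\in G$ if and only if $f\in H^\alpha(\mathbb R)$.

Let $f_0=(1-\chi)f$, where $\chi\in C_c^\infty(0,\infty)$ equals 1 on a large interval. By (B), $|f_0(w)|+w|f_0'(w)|\le Cf(w)$. Splitting the integral at $w=h$ gives
$$\|f_0(\cdot+h)-f_0\|_2^2\le C\,E\min(1,h^2/W^2).$$
The integral of this bound against $h^{-1-2\alpha}dh$ is a finite multiple of $EW^{-2\alpha}$. Hence $f_0\in H^\alpha$, and only local regularity on $(0,\infty)$ matters. Local regularity is preserved by smooth changes of variable, by smooth positive factors, and by taking square roots of functions bounded away from $0$ and $\infty$. Therefore
$$e_1\in G\iff\varphi\in H^\alpha_{\rm loc}(0,\pi/2).$$

If $\gamma_1<\gamma_2$, then $G$ is spanned by coordinate vectors, by Lemma 4.4. If $e_2\in G$, the same arguments give $\gamma_2<-1/2$ and $\varphi\in H_{\rm loc}^{1/(2\beta_2)}\subset H^\alpha_{\rm loc}$. This proves the equivalence.

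If $\gamma_1=\gamma_2$ and $0\ne v\in G$, choose linear coordinates in which $v=(1,0)$. On the upper and lower half-planes, $\Lambda$ is the image of $du\,f_\pm^2(w)\,dw$ under $(u,w)\mapsto(u^{\beta_1}w,\pm u^{\beta_1})$, for some $f_\pm\in L^2_{\rm loc}$. As in (4.4), $f_\pm\in H^\alpha_{\rm loc}$. The variable $w$ smoothly parametrizes the rays not parallel to $v$. Hence $\varphi$ is in $H^\alpha$ near all interior points, with at most one exception.

(c) Again $G$ is spanned by coordinate vectors. Choose a Lebesgue null set $B$ with $P_W(B)>0$. The set $\{(u^{\beta_1}w,u^{\beta_2}):u>0,\ w\in B\}$ has infinite $\Lambda$-mass. By Fubini's theorem it has zero $\Lambda_{e_1}$-mass. Thus $e_1\notin G$, and likewise $e_2\notin G$. ∎

### 4.5. Proof of Theorem 2.3(a)

In this subsection, $a\lesssim b$ means $a=O_P(n^cb)$ for every $c>0$. We shall split the sample into a fixed number of parts and use a new part at each step. We denote the size of a part again by $n$.

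Put $r=\beta/\gamma_2$. Since (W) is preserved under rescaling, we may write $W_j=(\mu-X_j)Y_j^r$. Given pilot estimates $\tilde\mu=\mu+\delta$ and $\tilde r=r+\eta$ from earlier parts, form the residuals
$$\tilde W_j=(\tilde\mu-X_j)Y_j^{\tilde r}=a_jW_j+b_j,\qquad a_j=Y_j^\eta,\quad b_j=\delta Y_j^{\tilde r}.$$
We correct the pilots by aligning the residual densities at different levels of $Y$.

Let $A,B$ be disjoint groups of observations, selected by their $Y$-ranks, with $|A|\asymp m\to\infty$ and $|B|\asymp n$. Assume that all their ranks, counted from the top, exceed $m$. Let $K$ be the $N(0,h^2)$ density, where $h=n^{-y}$ for some $y>0$. Averaging over $i\in A$ and $j\in B$, define
$$S=\operatorname{ave}K'(\tilde W_i-\tilde W_j),\qquad\hat{\mathcal E}_p=\operatorname{ave}\tilde W_i^pK''(\tilde W_i-\tilde W_j),\quad p=0,1.$$
Put $\mathcal E_p=E[W^pK''(W-W')]$, with $W'$ an independent copy of $W$. Let $P_{AB}$ and $L_{AB}$ be the average over $A$ minus the average over $B$ of $Y^{\tilde r}$ and of $\log Y$, respectively. Finally, put
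$$\Sigma=h^{1-s}m^{-1/2}+h^{1/2-2s}(mn)^{-1/2}.$$

**Lemma 4.7.** *Suppose that $|\delta|(n/m)^\beta+|\eta|\lesssim e$ for a deterministic $e$ with $e+\Sigma=O(hn^{-\varepsilon})$, $\varepsilon>0$. Then $\mathcal E_1/\mathcal E_0\asymp1$, $|\hat{\mathcal E}_p/\mathcal E_p-1|\lesssim n^{-\varepsilon}$, and*
$$\Big|\frac S{\hat{\mathcal E}_0}-\delta P_{AB}-\eta\frac{\mathcal E_1}{\mathcal E_0}L_{AB}\Big|\lesssim\Sigma+en^{-\varepsilon}.\tag{4.5}$$

*Proof.* Let $g_p(w)=w^pg(w)$ for $p\le2$. By (W), $g_p$ is the sum of a function in $H^1$ and of $g$ times a smooth compactly supported function. Its $L^2$ modulus of continuity is therefore at most $h^{s+o(1)}$. Its Fourier transform thus satisfies $\int_{|\omega|>T}|\hat g_p|^2\le T^{-2s+o(1)}$. Dyadic summation gives, for fixed $c>0$ and $l\ge2$,
$$\int|\omega|^le^{-ch^2\omega^2}|\hat g_p(\omega)|^2d\omega\lesssim h^{2s-l}.\tag{4.6}$$

We have $-2\pi\mathcal E_0=\int\omega^2e^{-h^2\omega^2/2}|\hat g|^2d\omega$. For $h'=h^{1-c}$ with $0<c<1$, splitting Plancherel's formula at $|\omega|=1/h$ yields
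$$h'^{\,2s+o(1)}=\|g(\cdot+h')-g\|_2^2\le Ch'^2|\mathcal E_0|+h^{2s+o(1)}.$$
As $c$ is arbitrary, this and (4.6) give $|\mathcal E_0|=h^{2s-2+o(1)}\to\infty$.

Let $K_0$ be the $N(0,h^2/2)$ density. By symmetry, $-\mathcal E_p=\int w^p\{(g*K_0)'(w)\}^2dw$ for $p=0,1$. By (W), the contribution from outside a suitable compact subinterval of $(0,\infty)$ is $O(1)$. Hence $\mathcal E_1/\mathcal E_0\asymp1$.

Now condition on the pilots and on all $Y_j$. The $W_j$ remain i.i.d., and $\max_{j\in A\cup B}(|a_j-1|+|b_j|)\lesssim e$. Fourier inversion, the Cauchy–Schwarz inequality and (4.6) give
$$\big|E[W^pW'^{\,p'}K^{(l)}(aW-a'W'+b)]\big|\lesssim h^{2s-l}$$
for $p,p'\le2$ and $l\ge2$, uniformly in $a,a'\in[1/2,2]$ and $b\in\mathbb R$. Since $K'$ is odd and $K''$ is even, Taylor expansion shows that
$$|EK'(\tilde W_i-\tilde W_j)-\mathcal E_0(b_i-b_j)-\mathcal E_1(a_i-a_j)|\lesssim e^2h^{2s-3},$$
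$$|E\hat{\mathcal E}_p-\mathcal E_p|\lesssim eh^{2s-3}.$$
Also $|a_j-1-\eta\log Y_j|\lesssim e^2$.

For the variances, consider a kernel $\tilde W_i^pK^{(l)}(\tilde W_i-\tilde W_j)$ with $p\le1$ and $l\in\{1,2\}$. The residual densities, multiplied by $1+w^2$, are uniformly bounded. The second moment of the kernel is therefore $O(h^{-1-2l})$. By Plancherel's formula and (4.6), its conditional expectations given $W_i$ and given $W_j$ have second moments $\lesssim h^{2s-2l}$. By Hoeffding's decomposition, the standard deviation of the average is
$$\lesssim h^{s-l}m^{-1/2}+h^{-1/2-l}(mn)^{-1/2}=h^{2s-1-l}\Sigma.$$
Dividing these bounds by $|\mathcal E_0|$ proves the remaining assertions. ∎

We now improve the pilots repeatedly. Start with the sample maximum and $\tilde r=-\hat\gamma_1/\hat\gamma_2$. By Lemma 4.1, their errors are $\lesssim n^{-x}$ for some $x>0$ depending only on $\beta$. Below, $\varepsilon>0$ is sufficiently small.

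*First stage.* Let $A_1,A_2,B$ contain the ranks in $(n/4,n/2]$, $(n/2,3n/4]$ and $(3n/4,n]$. The matrix with rows $(P_{A_jB},L_{A_jB})$ converges in probability to an invertible limit. Otherwise a non-zero function $c_0+c_1z^r+c_2\log z$ would have mean zero on three disjoint intervals, and hence three zeros. But its derivative has at most one zero.

Solving the two approximate equations (4.5), with $\mathcal E_1/\mathcal E_0$ replaced by its estimate, gives new pilots with errors $\lesssim\Sigma+en^{-\varepsilon}$. Here $\Sigma\asymp n^{-\ell(y)}$, where
$$\ell(y)=y+\min\{1/2-sy,\ 1-(1/2+2s)y\}.$$
Fix $0<y_0<2/(1+4s)$, so that $\ell(y)\ge y+2\varepsilon$ on $[0,y_0]$. If $e=n^{-x}$, choose $y=\min(x-\varepsilon,y_0)$. The new error exponent is $\min\{\ell(y),x+\varepsilon\}$, which equals $x+\varepsilon$ as long as $x-\varepsilon\le y_0$. After finitely many steps we reach $\ell(y_0)$.

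The choice $y_0=1/(1+2s)$ gives the exponent $3/(2+4s)$. Letting $y_0$ approach $2/(1+4s)$ gives every exponent below that number.

*Second stage.* Fix $y=1/(1+2s)$ and start from the first stage pilots with errors $\lesssim n^{-3y/2}$. Keep $\tilde r$ fixed. Suppose that $|\delta|\lesssim n^{-x}$ with
$$y+\varepsilon<x\le y+\varepsilon+\beta(y-4\varepsilon).$$
Define $m$ by $n^{-x}(n/m)^\beta=hn^{-\varepsilon}=:e$. Let $A$ contain the ranks in $(m,2m]$, and keep $B$ as before.

Then $m=o(n)$ and $m\ge h^{-2s}n^{4\varepsilon}$, so $\Sigma=2h^{1-s}m^{-1/2}\le2hn^{-2\varepsilon}$. Moreover, $|\eta L_{AB}|\lesssim hn^{-2\varepsilon}$, and $P_{AB}\asymp(n/m)^\beta$ in probability. By (4.5), the estimator
$$\tilde\mu-S/(\hat{\mathcal E}_0P_{AB})$$
has error $\lesssim n^{-x-\varepsilon}$. After finitely many steps the exponent exceeds $(1+\beta)/(1+2s)-4\beta\varepsilon$.

The sample maximum itself has error $O_P(n^{-\beta})$. Thus every exponent below $\kappa$ is attainable for the endpoint, and Lemma 4.2 completes the proof. ∎

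### 4.6. Proof of Theorem 2.3(b)

Let $\lambda$ be a finite measure, and let $\|\cdot\|$ now denote the norm of $L^2(\lambda)$. For $|u|\le1/2$ with $\lambda u=0$, let $\Pi_u$ be the equal mixture of the Poisson laws with intensities $(1+u)\lambda$ and $(1-u)\lambda$.

**Lemma 4.8.** *With an absolute constant $C$,*
$$H^2(\Pi_u,\Pi_{u'})\le C\|u-u'\|^2\min\{1,\|u\|^2+\|u'\|^2\}.$$

*Proof.* Convexity gives the bound $C\|u-u'\|^2$, so assume $\|u\|,\|u'\|\le1$. With products taken over the points of the process, the density of $\Pi_u$ with respect to $\Pi_0$ is
$$L_u=\tfrac12\Big\{\prod(1+u)+\prod(1-u)\Big\}\ge\prod a^{-1},\qquad a=(1-u^2)^{-1/2}.$$
Therefore
$$H^2(\Pi_u,\Pi_{u'})\le E_0\Big[(L_u-L_{u'})^2\prod a\Big]=\Gamma(u,u)-2\Gamma(u,u')+\Gamma(u',u'),$$
where, by the Poisson product formula,
$$\Gamma(f,f')=\frac14\sum_{\theta,\theta'=\pm1}\exp\big\{\lambda[(a-1)(1+\theta f+\theta'f')]+\theta\theta'\lambda[aff']\big\}.$$
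Since $0\le a-1\le u^2$, the derivatives of $\Gamma$ up to order four are bounded by absolute constants for $\|f\|,\|f'\|\le1$.

The function $\Gamma$ is even in each argument. Its mixed derivative thus vanishes when either argument is zero, and so has norm at most $C\|f\|\|f'\|$. Integrating it in both arguments along the segment from $u$ to $u'$ proves the assertion. ∎

*The prior.* Let $g_0$ be a smooth positive density on $(0,\infty)$ that is constant on $[1,2]$, proportional to $w^M$ near zero, and proportional to $w^{-M}$ near infinity. It has finite Fisher information for location.

For each $j\ge j_0$, choose $\lfloor2^j/j^2\rfloor$ intervals $J\subset[1,2]$ of length $4h_J$, where $h_J=2^{-j}$. For large $j_0$, all these intervals can be taken disjoint. Let $w_J$ be the midpoint of $J$, and put $\psi_J(w)=h_J^s\psi((w-w_J)/h_J)$. Here $\psi\ne0$ is smooth, odd and supported in $[-1,1]$. Increasing $j_0$, we may assume $|\psi_J|\le g_0/2$. For independent fair signs $\theta_J$, set
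$$g_\theta=g_0+\sum_J\theta_J\psi_J.$$
The sum is $s$-Hölder, so $\|g_\theta(\cdot+h)-g_\theta\|_2\le Ch^s$. For $2^{-j-1}<h\le2^{-j}$, the intervals of level $j$ contribute at least $ch^{2s}/j^2$ to the square of this norm. Hence every $g_\theta$ satisfies (W).

*The two mixtures.* Take $\sigma=\gamma_2=1$ and $\delta=n^{-\tau\beta}$. By Lemma 4.3, it suffices to show that the mixtures for $\mu=0$ and $\mu=-\delta$ have total variation distance tending to zero. We may use a Poisson sample size with mean $2n$, since $n$ observations can then be selected with probability tending to one.

Use the coordinates $\xi=1/Y$ and $w=-X\xi^{-\beta}$, and put $b=b(\xi)=\delta\xi^{-\beta}$. Let $\Pi^i$ be the mixture over $\theta$ of the Poisson laws with intensities $2n\lambda^i(\xi,w)\,d\xi\,dw$, where
$$\begin{aligned}
\lambda^0&=g_0(w)+\textstyle\sum_J\theta_J\psi_J(w),\\
\lambda^1&=g_0(w)+\textstyle\sum_J\theta_J\psi_J(w)1\{b\le h_J\},\\
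\lambda^2&=g_0(w)+\textstyle\sum_J\theta_J\psi_J(w-b)1\{b\le h_J\},\\
\lambda^3&=\lambda^1(\xi,w-b),\\
\lambda^4&=\lambda^0(\xi,w-b).
\end{aligned}$$
We must compare $\Pi^0$ and $\Pi^4$. For any $\beta'>\max(\beta,1/2)$,
$$\int_0^1\min(1,b^2/h^2)\,d\xi\le C\,\Upsilon(h),\qquad\Upsilon(h):=\min\{1,(\delta/h)^{1/\beta'}\}.$$

Where the sum in $\lambda^2$ is non-zero, both $w$ and $w-b$ lie in $[1,2]$, so $\lambda^2=\lambda^3$. Elsewhere these functions equal $g_0(w)$ and $g_0(w-b)$. By convexity and the finite Fisher information of $g_0$,
$$H^2(\Pi^2,\Pi^3)\le Cn\Upsilon(1).$$
Since $(\xi,w)\mapsto(\xi,w+b)$ is bijective, $H(\Pi^3,\Pi^4)=H(\Pi^1,\Pi^0)$.

Under $\Pi^0$, $\Pi^1$ and $\Pi^2$, the restrictions of the process to the strips $(0,1)\times J$ and to their complement are independent. The three laws agree on the complement. On each strip, Lemma 4.8 applies with $\lambda=2ng_0\,d\xi\,dw$. For both pairs $(\Pi^0,\Pi^1)$ and $(\Pi^1,\Pi^2)$,
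$$\|u\|^2+\|u'\|^2\le Cnh_J^{1+2s},\qquad\|u-u'\|^2\le Cnh_J^{1+2s}\Upsilon(h_J).$$
There are at most $2^j$ strips of level $j$, and $H^2$ is subadditive over independent components. Combining the four comparisons gives
$$H^2(\Pi^0,\Pi^4)\le C\sum_{j\ge0}T(2^{-j}),\qquad T(h)=nh^{2s}\min(1,nh^{1+2s})\,\Upsilon(h).$$

Put $h_*=n^{-1/(1+2s)}>\delta$. The function $T$ is a multiple of a power of $h$ on each of $[\delta,h_*]$ and $[h_*,1]$, and it equals $n^2h^{1+4s}$ for $h\le\delta$. The sum is therefore at most $O(\log n)$ times the largest of
$$T(1)=(n^{\beta'}\delta)^{1/\beta'},\qquad T(h_*)=\big(n^{(1+\beta')/(1+2s)}\delta\big)^{1/\beta'},\qquad T(\delta)=n^2\delta^{1+4s}.$$
Since $\tau\beta>\kappa$, all three are negative powers of $n$ when $\beta'$ is close enough to $\max(\beta,1/2)$. Hence $H(\Pi^0,\Pi^4)\to0$. ∎
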